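# Monotone variational inequality models can outperform every convex loss of the residual

Claude

*Autonomous unpublished manuscript*

*Keywords:* Stochastic variational inequality; Expected residual minimization; Robustness; Efficiency; Convergence rate

**Abstract.** Weighted expected residual minimization seeks a robust and efficient solution of a stochastic variational inequality through the choice of a loss. For the unconstrained problem in $\mathbb R^n$, $n\ge2$, with additive symmetric noise, we compare minimizing a convex loss of the residual vector with solving a monotone variational inequality built from the same residuals. We construct an arbitrarily small contamination of a log-concave, nearly normal law at which every convex loss has efficiency close to zero, while a monotone model has efficiency close to one. We also construct an $L^1$-dense set of symmetric densities at which every convex loss chosen independently of the $N$ samples has error of order at least $N^{-1/2}$. At these densities a monotone model tuned to the law attains the optimal rate $N^{-3/4}$, up to logarithmic factors. Finally, for symmetric noise with finite Fisher information, one data-driven monotone model is asymptotically at least as efficient as every convex loss. All these monotone models have breakdown point $1/2$.

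## 1. Introduction

Equilibria in traffic networks, markets and games are commonly described by variational inequalities. When the data are random, a single decision can rarely solve all scenarios. One then needs a deterministic model whose solution represents the center of the data, is accurate, and is not destroyed by outliers.

Chen and Fukushima [2] introduced expected residual minimization (ERM) for stochastic linear complementarity problems. Luo and Lin [13] applied it to affine variational inequalities, using the regularized gap function of [6], and Ma et al. [14] allowed nonlinear perturbations. Lu and Li [12] proposed a weighted version (WERM), which combines the least absolute deviation and least squares criteria of the gap. Their aim was a model that adapts to the noise and is both robust and efficient. They proved error bounds and the convergence of discrete approximations.

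Choosing a convex loss for this purpose is a classical idea; see Huber [8] and, for combinations of the two criteria above, Dodge and Jurečková [4]. For scalar noise, Feng et al. [5] identified the best convex loss and learned it from data. Kao et al. [11] showed that suitable convex losses can beat the rate $N^{-1/2}$ for some compactly supported scalar noise. Juditsky and Nemirovski [10] replaced minimization by a monotone variational inequality in generalized linear models, where the link need not be a gradient. Zhu et al. [18] compared such estimators with maximum likelihood.

These works raise the question of whether the best convex loss is as good as the best monotone variational inequality. In one dimension the two classes coincide. With additive noise one might expect little difference in any dimension, because the likelihood score is itself a gradient. We show that this expectation fails for every $n\ge2$. For the unconstrained problem with additive symmetric noise, we prove the following.

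* There is an arbitrarily small contamination of a log-concave, nearly normal law at which every convex loss has efficiency below 1%. One monotone model has efficiency above 99% both before and after this contamination (Theorem 4.1).
* One data-driven monotone model is asymptotically at least as efficient as every convex loss, at every symmetric law with finite Fisher information (Theorem 4.2).
* For an $L^1$-dense set of symmetric densities, the best rate of a convex loss is $N^{-1/2}$. A monotone model tuned to the density attains $N^{-3/4}$ up to logarithms, and no estimator has a better exponent (Theorem 5.1).

The last result is the main one. Its lower bound for convex losses holds for every sample size, with no smoothness or moment condition on the loss. The loss may depend on $N$ and on the noise law. Rates faster than $N^{-1/2}$ for irregular densities are classical [9]. To our knowledge, the separation between convex and monotone models is new.

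The lower bounds for convex losses concern the whole error vector and a single loss of the residual, fixed before the sample is drawn. They cover unconstrained ERM and WERM with all parameter values. They do not apply to nonconvex likelihoods or to multistage procedures such as those of [1].

Section 2 introduces the two models. Section 3 establishes the properties that distinguish monotone maps from convex gradients. Robustness and efficiency are treated in Section 4 and convergence rates in Section 5.

## 2. Preliminaries

Given a closed convex set $S\subseteq\mathbb R^n$ and a random map $F$, the stochastic variational inequality asks for $x\in S$ with $(y-x)^\top F(x,\omega)\ge0$ for all $y\in S$. Throughout, $n\ge2$, $S=\mathbb R^n$ and

$$F(x,\omega)=x-x^*+\xi(\omega),\tag{1}$$

where $\xi$ has an even density $p$. We observe independent scenarios $F(\cdot,\omega_1),\dots,F(\cdot,\omega_N)$ and wish to recover $x^*$. Write $\xi_i=\xi(\omega_i)$.

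For a convex function $\rho:\mathbb R^n\to\mathbb R$, the *convex residual model* is

$$\min_x\ \Theta(x):=\sum_{i=1}^N\rho(F(x,\omega_i)).\tag{2}$$

The regularized gap function with parameters $\alpha>0$ and $G\succ0$ is here $g=F^\top G^{-1}F/(2\alpha)$. Every convex combination of $g$ and $g^2$ is therefore a convex function of $F$. Thus (2) contains the sampled ERM and WERM problems, as well as the spatial median and Huber's estimator.

A *score* is a monotone map $\psi:\mathbb R^n\to\mathbb R^n$. Such a map is continuous almost everywhere. The *monotone residual model* is to find $\hat x$ such that

$$(x-\hat x)^\top\Psi(x)\ge0\quad\forall x\in\mathbb R^n,\qquad \Psi(x):=\sum_{i=1}^N\psi(F(x,\omega_i)).\tag{3}$$

This is a monotone variational inequality in Minty's form, and its solution set is convex. For continuous $\psi$ it means $\Psi(\hat x)=0$. If $\psi$ is a selection of $\partial\rho$, then (3) is equivalent to (2).

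Let $\operatorname{err}_N(\rho)$ and $\operatorname{err}_N(\psi)$ be the supremum of $\|\hat x-x^*\|$ over the solutions of (2) and (3), respectively, with value $\infty$ if there is no solution. Both models commute with translations, so we take $x^*=0$ when analyzing them.

**Lemma 2.1** (Debrunner and Flor [3]). *Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $\mathcal G\subset C\times\mathbb R^n$ be monotone. For every $w\in\mathbb R^n$ there is $x\in C$ such that $\mathcal G\cup\{(x,w)\}$ is monotone.*

We call a score *robust* if it is odd and bounded and its range spans $\mathbb R^n$. Part (ii) of the next lemma says that such a score has breakdown point $1/2$.

**Lemma 2.2.** (i) *If $x^\top\Psi(x)>0$ whenever $\|x\|=r$, then (3) has a solution and all solutions have norm at most $r$.*

(ii) *Let $\psi$ be robust. If $m<N/2$ of the $\xi_i$ are replaced arbitrarily, then (3) remains solvable, and its solutions stay in a bounded set that does not depend on the replacements.*

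**Proof.** (i) Lemma 2.1 with $w=0$ gives a point $\hat x$ in the ball of radius $2r$ that satisfies (3) for all $x$ in that ball. If $\|\hat x\|>r$, testing with $x=r\hat x/\|\hat x\|$ gives a contradiction. The same test applies to every solution of (3). Since $\hat x$ is interior to the ball, monotonicity along rays from $\hat x$ extends the inequality to all $x$.

(ii) The function $\sigma(x)=\sup_y x^\top\psi(y)$ is a norm. Choose $\gamma>0$ with $(N-m)(1-\gamma)>m$, and a finite set $Y$ with $\max_{y\in Y}x^\top\psi(y)\ge(1-\gamma)\sigma(x)$ for all $x$. Monotonicity gives

$$x^\top\psi(x+\xi_i)\ge x^\top\psi(y)-2\|\psi\|_\infty\|\xi_i-y\|.$$

Each retained term of $x^\top\Psi(x)$ is thus at least $(1-\gamma)\sigma(x)-C$, with $C$ independent of the replacements. Each replaced term is at least $-\sigma(x)$. Now apply (i). □

We call $p$ *regular* if $\sqrt p\in H^1(\mathbb R^n)$. Its Fisher information matrix is then $\mathcal I(p)=\int\nabla p\nabla p^\top/p$. For a score $\psi\in L^2(p)$ with $\int\psi p=0$, put

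$$A=-\int\psi\,\nabla p^\top,\qquad B=\int\psi\psi^\top p,\qquad V(\psi,p)=A^{-1}BA^{-\top}.$$

Such a score is *admissible* if $A$ is nonsingular. Under the usual regularity conditions, $V$ is the asymptotic covariance of $\sqrt N(\hat x-x^*)$; see [15,17]. The Cauchy–Schwarz inequality gives $V\succeq\mathcal I(p)^{-1}$. The *efficiency* of an admissible score is

$$\operatorname{eff}(\psi,p)=\frac{\operatorname{tr}\mathcal I(p)^{-1}}{\operatorname{tr}V(\psi,p)}\le1 .$$

We also use three standard properties of the Hellinger distance $\mathsf H(p,q)=\|\sqrt p-\sqrt q\|_2$. First, $\mathsf H^2(\sum p_i,\sum q_i)\le\sum\mathsf H^2(p_i,q_i)$. Second, $\mathsf H(p,p(\cdot+t))\le\|t\|\,\|\nabla\sqrt p\|_2$. Third, the total variation distance between samples of size $N$ from $p$ and $q$ is at most $\sqrt N\,\mathsf H(p,q)$.

**Remark 2.1.** Suppose that $F(x,\omega)=f(x)-\theta+\xi(\omega)$, where $f$ is known, Lipschitz and strongly monotone with modulus $\mu$. An example is a positive definite affine map with a small Lipschitz perturbation. The bi-Lipschitz substitution $x'=f(x)$ gives (1), so the rates of Section 5 carry over, with (3) solved in the variable $x'$. The upper bound also carries over to any closed convex $S$. Indeed, replacing $\theta$ by an estimate $\hat\theta$ moves the solution of $VI(f-\theta,S)$ by at most $\|\hat\theta-\theta\|/\mu$.

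## 3. Properties of monotone scores and convex losses

Write $y=(a,b,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. For $0<\tau<1$, consider a square with a small tab attached at one corner:

$$\Gamma_\tau=[-1,0]^2\cup E_\tau,\qquad E_\tau=[0,\tau]\times[-\tau,0].$$

We show that a monotone map can have a jump of order one across the side $a=0$ while its $L^2(\Gamma_\tau)$ norm is of order $\tau^2$. A convex gradient with such a jump must have norm at least of order $\tau/\log(1/\tau)$. Both separation theorems come from this difference.

Let $\bar a=\min\{a_+,\tau\}$ and $\bar b=\min\{(-b)_+,1\}$. Define $h_\tau(y)=(h_1,h_2,0)$ by

$$h_1=\begin{cases}0,&a\le0,\\ \bar b,&0<a\le\tau,\\ 1,&a>\tau,\end{cases}\qquad\quad h_2=\begin{cases}0,&b<-1,\\ \bar a,&-1\le b\le0,\\ \tau,&b>0.\end{cases}\tag{4}$$

Just to the right of the square, this is the rotation field $(-b,a)$ about the corner that carries the tab.

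**Lemma 3.1.** *The map $h_\tau$ is monotone and $\|h_\tau\|\le\sqrt2$. It vanishes when $a\le0$ and $b\le0$, and $\|h_\tau\|\le\sqrt2\,\tau$ when $(a,b)\in E_\tau$.*

**Proof.** Only monotonicity needs proof. We use the saddle-function construction of Rockafellar [16]. The function

$$H(a,b)=\bar a\bar b+(a-\tau)_+-\tau b_+$$

is convex in $a$, with slopes $0\le\bar b\le1$. The function $-H$ is convex in $b$, with slopes $0\le\bar a\le\tau$. The numbers $h_1,h_2$ are corresponding subgradients, so

$$H(a',b)-H(a,b')\ge h_\tau(y)^\top(y'-y).$$

Exchange $y$ and $y'$ and add the two inequalities. □

**Lemma 3.2.** *Let $0<\kappa\le1/8$ and $0<\tau\le\kappa/8$, and put*

$$W_{\tau,\kappa}=[-\kappa\tau/16,\kappa\tau/16]\times[-1+2\kappa,-2\kappa]^{n-1}.$$

*There is a set $D_\tau\subset\Gamma_\tau\times[-1,0]^{n-2}$ with the following properties.*

(i) *There is a Lipschitz function $0\le\zeta_\tau\le1$, equal to $1$ on $D_\tau$ and supported in $\Gamma_\tau\times[-2,1]^{n-2}$, with $\int\|\nabla\zeta_\tau\|^2\le C(n)\log(1/\tau)$.*

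(ii) *Every convex $\rho:\mathbb R^n\to\mathbb R$ satisfies*

$$\|\nabla\rho\|_{L^\infty(W_{\tau,\kappa})}\le C(n,\kappa)\,\frac{\log(1/\tau)}{\tau}\,\|\nabla\rho\|_{L^2(D_\tau)}.\tag{5}$$

**Proof.** We use a standard chain of discs. Consider the polygonal path through the points

$$P^-=(-\tau^2,-1+\tau^2),\quad P^*=(-\tfrac12,-\tfrac12),\quad(-\tfrac\tau2,-\tfrac\tau2),\quad P^+=(\tfrac\tau2,-\tfrac\tau2).$$

Let $d$ be the distance to the complement of $\Gamma_\tau$. Along the path, $\int ds/d\le C\log(1/\tau)$. Walk along it in steps of length $d/8$, shortening a step whenever a vertex is reached. At each stopping point take the disc of radius $d/2$.

This gives at most $C\log(1/\tau)$ discs $O_i$ whose doubles lie in $\Gamma_\tau$. Consecutive discs overlap in at least a fixed fraction of each. The disc $O^*$ centered at $P^*$ has radius $1/4$. Put $Q=[-1,0]^{n-2}$ and $D_\tau=\bigcup_iO_i\times Q$.

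For (i), take the maximum of the radial cutoffs between each $O_i$ and its double, and multiply by a fixed cutoff in $w$. Each planar cutoff has Dirichlet energy bounded by an absolute constant.

For (ii), let $m=\|\nabla\rho\|_{L^2(D_\tau)}$. Subtract a constant so that $\rho$ has mean zero on $O^*\times Q$. By Poincaré's inequality, the mean of $|\rho|$ there is at most $Cm$.

The planar Poincaré inequality also shows that the means of a function $u$ over consecutive discs differ by at most $C\|\nabla u\|_{L^2(O_i\cup O_{i+1})}$, whatever their size. Apply this to $u=|\rho(\cdot,w)|$, integrate over $w\in Q$ and sum along the chain. The mean of $|\rho|$ over each $O_i\times Q$ is then at most $Cm\log(1/\tau)$.

Let $w\in Q_\kappa:=[-1+\kappa,-\kappa]^{n-2}$ and let $P$ be the center of $O_i$. Jensen's inequality on $O_i\times(w+[-\kappa,\kappa]^{n-2})$ gives

$$\rho(P,w)\le M:=C(n,\kappa)\,m\log(1/\tau).$$

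Hence $\rho\le M$ on $\Pi=\operatorname{conv}\{P^-,P^*,P^+\}\times Q_\kappa$.

For a lower bound, let $O'$ be the disc of radius $1/8$ centered at $P^*$. If $y\in\Pi$ and $z\in O'\times Q$, then $(y+7z)/8\in O^*\times Q$, and

$$\rho(y)\ge8\rho\big((y+7z)/8\big)-7\rho(z).$$

Averaging over $z$ gives $\rho(y)\ge-Cm$. Thus $|\rho|\le CM$ on $\Pi$.

At each height $b\in[-1+\kappa,-\kappa]$, the right side of the triangle satisfies $a\ge\kappa\tau/4-\tau^2\ge\kappa\tau/8$. Its left boundary satisfies $a\le-\kappa/2$. Therefore $\Pi$ contains the $\kappa\tau/16$-neighborhood of $W_{\tau,\kappa}$, and the subgradient inequality gives (5). □

We now turn estimates of this type into lower bounds for (2).

**Definition 3.1.** Let $K\ge1$. A set $W$ is *$K$-shielded* by a density $p$ if

$$\|\nabla\rho\|_{L^\infty(W)}\le K\|\nabla\rho\|_{L^2(p)}$$

for every convex $\rho:\mathbb R^n\to\mathbb R$.

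**Lemma 3.3.** *If $W$ is $K$-shielded by $p$, then for every convex $\rho$ and every $\ell>0$,*

$$\min\{\|\nabla\rho\|_{L^\infty(W)},\ell\}\le K\,\big\|\min\{\|\nabla\rho\|,\ell\}\big\|_{L^2(p)}.$$

**Proof.** If $\rho$ has no subgradient of norm at most $\ell$, the right side equals $K\ell$. Otherwise

$$\rho_\ell(z)=\inf_y\{\rho(y)+\ell\|z-y\|\}$$

is finite, convex and $\ell$-Lipschitz. Its conjugate is $\rho^*$ plus the indicator of the ball of radius $\ell$. Consequently, a subgradient of $\rho$ of norm at most $\ell$ is a subgradient of $\rho_\ell$ at the same point. Conversely, a subgradient of $\rho_\ell$ of norm less than $\ell$ is a subgradient of $\rho$. Hence $\|\nabla\rho_\ell\|=\min\{\|\nabla\rho\|,\ell\}$ almost everywhere. Apply the definition to $\rho_\ell$. □

**Theorem 3.1.** *Let the density $p=p_*+\sum_\nu q_\nu$ be a countable sum of nonnegative functions, with $\sqrt{p_*}\in H^1$ and $q_\nu\in W^{1,1}$. Suppose that the $1/K_\nu$-neighborhood $W_\nu$ of $\operatorname{supp}q_\nu$ is $K_\nu$-shielded by $p$, and that*

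$$J:=1+\|\nabla\sqrt{p_*}\|_2+\sum_\nu K_\nu\|\nabla q_\nu\|_1<\infty.$$

*Then there is $c=c(n)>0$ such that, for every $N$ and every convex $\rho$,*

$$\mathbb P\Big\{\operatorname{err}_N(\rho)>\frac{c}{J\sqrt N}\Big\}\ge c .$$

**Proof.** *Step 1: the size of the gradient.* Let $Z_i=\nabla\rho(\xi_i)$, let $Z_i'$ be independent copies, and put $Y_i=Z_i-Z_i'$. The function

$$\Delta(\ell)=\mathbb E\min\{\|Y_1\|^2/\ell^2,1\}$$

is continuous on $(0,\infty)$ and tends to zero at infinity. Choose $\ell>0$ with $N\Delta(\ell)=1$ if this is possible. Otherwise $N\Delta<1$ everywhere, and we set $\ell=0$.

Suppose that $\ell>0$. The variable $T=\sum_i\min\{\|Y_i\|^2/\ell^2,1\}$ has $\mathbb ET=1$ and $\mathbb ET^2\le2$. The Paley–Zygmund inequality gives $\mathbb P(T\ge1/2)\ge1/8$.

For independent random signs $s_i$, the conditional fourth moment of $\|\sum s_iY_i\|$ is at most $3(\sum\|Y_i\|^2)^2$. By the same inequality, $\|\sum s_iY_i\|^2\ge\frac12\sum\|Y_i\|^2$ with conditional probability at least $1/12$. Since the $Y_i$ are symmetric, $\mathbb P(\|\sum Y_i\|\ge\ell/2)\ge1/96$. As $\nabla\Theta(0)=\sum Z_i$ almost surely,

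$$\mathbb P\{\|\nabla\Theta(0)\|\ge\ell/4\}\ge1/192.\tag{6}$$

This is trivially true for $\ell=0$ as well.

Let $\Lambda_\nu$ be the diameter of the essential range of $\nabla\rho$ on $W_\nu$. Apply Lemma 3.3 to $z\mapsto\rho(z)-z^\top Z_1'$, square, and average over $Z_1'$. This gives

$$\min\{\Lambda_\nu/2,\ell'\}\le K_\nu\ell'\sqrt{\Delta(\ell')}\qquad(\ell'>0).$$

Taking $\ell'=\ell$, or letting $\ell'\downarrow0$ when $\ell=0$, we obtain

$$\Lambda_\nu\le2K_\nu\ell/\sqrt N\qquad\text{whenever }K_\nu<\sqrt N.\tag{7}$$

*Step 2: coupled samples.* Let $0<\varepsilon<1/3$, to be fixed below, and put

$$R=\frac{\varepsilon}{J\sqrt N},\qquad r=\frac R{2\sqrt n},\qquad\pi_0=\mathbb P\{\operatorname{err}_N(\rho)>r\}.$$

For $t\in\{\pm Re_1,\dots,\pm Re_n\}$, define the density $p^t=p_*+\sum_\nu q_\nu(\cdot+t)$. Let $\Theta^t$ be the objective (2) for a sample $(\xi_i^t)$ from $p^t$.

For a sample from $p(\cdot+t)$, the solution set is nonempty and within distance $r$ of $t$ with probability $1-\pi_0$. Moreover, $\mathsf H(p^t,p(\cdot+t))\le RJ$. Hence $\Theta^t$ has the same property with probability at least $1-\pi_0-\varepsilon$.

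Couple each of these $2n$ samples to the original one as follows. Label $\xi_i$ by the summand of $p$ from which it is drawn. If the label is $*$, set $\xi_i^t=\xi_i$. If it is $\nu$, use a maximal coupling of the normalized density $q_\nu$ with its translate. Then

$$\mathbb P\{\xi_i\text{ has label }\nu,\ \xi_i^t\ne\xi_i\}\le\tfrac12R\|\nabla q_\nu\|_1.$$

For fixed $t$, the probability that some point with $K_\nu\ge\sqrt N$ is changed is at most $\sqrt NRJ=\varepsilon$.

Suppose that a changed point has $K_\nu<\sqrt N$. Since $3R<N^{-1/2}$, both $x+\xi_i$ and $x+\xi_i^t$ lie in $W_\nu$ for $\|x\|\le2R$. The contribution of this point to $\Theta^t-\Theta$ is therefore $\Lambda_\nu$-Lipschitz on that ball. By (7), the sum of these Lipschitz constants has expectation at most $\varepsilon\ell$. By Markov's inequality, $\Theta^t-\Theta$ is $\ell/(16\sqrt n)$-Lipschitz on the ball, except with probability at most $(1+16\sqrt n)\varepsilon$.

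*Step 3: conclusion.* Outside an event of probability at most

$$(2n+1)\pi_0+2n(2+16\sqrt n)\varepsilon,\tag{8}$$

the properties in Step 2 hold for all $t$, and $\Theta$ has a minimizer $x_0$ with $\|x_0\|\le r$.

Choose $t$ with $t^\top\nabla\Theta(0)\ge R\|\nabla\Theta(0)\|/\sqrt n$, and let $x_t$ minimize $\Theta^t$. Since $R>2r$, the point $x_0$ does not minimize $\Theta^t$. Therefore

$$\Theta(x_t)-\Theta(x_0)<\frac{\ell}{16\sqrt n}\,2R=\frac{r\ell}4 .$$

On the other hand, convexity and $\|x_t-t\|\le r$ give

$$\Theta(x_t)-\Theta(x_0)\ge\Theta(x_t)-\Theta(0)\ge x_t^\top\nabla\Theta(0)\ge r\|\nabla\Theta(0)\|.$$

Thus $\|\nabla\Theta(0)\|<\ell/4$. By (6), the quantity (8) is at least $1/192$. For sufficiently small $\varepsilon=\varepsilon(n)$ it follows that $\pi_0\ge1/(400(2n+1))$. □

## 4. Robustness and efficiency

At a positive regular log-concave density, the negative log-likelihood is a fully efficient convex loss. An arbitrarily small contamination can make every convex loss inefficient, including losses designed for the contaminated law.

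**Theorem 4.1.** *Let $n\ge2$ and $0<\eta<1$. There are even regular densities $p_0$ and $p=(1-\varepsilon)p_0+\varepsilon q$, where $q$ is a density and $\varepsilon<\eta$, such that the following hold.*

(i) *The density $p_0$ is positive, log-concave and within $\eta$ of the standard normal density in $L^1$.*

(ii) *One smooth robust score $\psi$ satisfies*

$$V(\psi,p_0)\preceq(1+\eta)\mathcal I(p_0)^{-1},\qquad V(\psi,p)\preceq(1+\eta)\mathcal I(p)^{-1}.$$

(iii) *Every convex $\rho$ whose gradient is admissible at $p$ satisfies $\operatorname{eff}(\nabla\rho,p)\le\eta$.*

**Proof.** Fix $\lambda>0$, put $\delta=\tau^3$ and let $\tau\to0$. Constants $C$ depend only on $n$ and $\lambda$. Coordinate indices are taken modulo $n$.

*The densities.* Let $p_0(z)=\prod_jf(z_j)$, where

$$f(t)\propto\exp\{-\lambda t^2-(|t|-1)_+/\delta\}.$$

The limit of $f$ is the density on $[-1,1]$ proportional to $e^{-\lambda t^2}$. Denote its value at $1$ by $\beta$ and its variance by $v$. Direct integration gives

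$$f(1)\to\beta,\qquad\int_{|t|>1}f=(2\beta+o(1))\delta,\qquad\int\frac{f'^2}f=\frac{2\beta+o(1)}\delta,\qquad\int|f'|\le C.$$

Also, $f(1+s)\le Ce^{-s/\delta}$ for $s\ge0$.

Let $P_jz=(z_j,z_{j+1},\dots,z_{j+n-1})$ and $T_jz=\frac12(P_jz-\mathbf 1)$. Each $T_j$ maps the cube $[-1,1]^n$ onto $[-1,0]^n$. Put

$$\mathcal E=\bigcup_{j,\pm}\pm T_j^{-1}\big(E_\tau\times[-1,0]^{n-2}\big),\qquad\gamma(z)=e^{-\operatorname{dist}(z,\mathcal E)/\delta},\qquad p=\frac{p_0+\gamma}{1+\int\gamma}.$$

The set $\mathcal E$ is a union of $2n$ boxes with sides $2\tau,2\tau,2,\dots,2$. Hence

$$\int\gamma\le C\tau^2,\quad\int_{\mathcal E^c}\gamma\le C\tau\delta,\quad\int\|\nabla\gamma\|\le C\tau,\quad\int\frac{\|\nabla\gamma\|^2}\gamma\le\frac{C\tau}\delta.\tag{9}$$

In particular, the contamination fraction tends to zero. Fisher information is subadditive under sums of nonnegative functions, so

$$\mathcal I(p_0),\ \mathcal I(p)\preceq\frac{2\beta+o(1)}\delta\,I.\tag{10}$$

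*The monotone score.* By Lemma 3.1, the map

$$\psi(z)=\sum_{j=1}^nP_j^\top\big[h_\tau(T_jz)-h_\tau(T_j(-z))\big]$$

is odd, monotone and bounded uniformly in $\tau$. Let $\bar z_j$ be the projection of $z_j$ onto $[-1,1]$, and define

$$\psi_j^\circ(z)=\tfrac12(\operatorname{sgn}z_j-\bar z_{j+1})\,\mathbf 1_{\{|z_j|>1\}}.$$

By (4), $\psi-\psi^\circ$ vanishes on the cube and is $O(\tau)$ when $\|z\|_\infty\le1+2\tau$. Outside this larger cube, the integrals of $p_0/\delta$ and $\|\nabla p_0\|$ are $O(e^{-2\tau/\delta})$. Using the product form of $p_0$, we obtain

$$-\int\psi\nabla p_0^\top=\beta I+o(1),\qquad\int\psi\psi^\top p_0=\frac{\beta(1+v)\delta}2I+o(\delta).$$

On $\mathcal E$ we have $\|\psi\|\le C\tau$. By (9),

$$\int\|\psi\|^2\gamma\le C\tau^4+C\tau\delta=o(\delta),\qquad\int\|\psi\|\,\|\nabla\gamma\|=o(1).$$

Therefore, at both $p_0$ and $p$,

$$V=\frac{(1+v)\delta}{2\beta}I+o(\delta).\tag{11}$$

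Together with (10), this gives $V\preceq(1+v+o(1))\mathcal I^{-1}$ at both densities.

*Convex losses.* Fix $0<\kappa\le1/8$ and let $U=\bigcup_{j,\pm}\pm T_j^{-1}W_{\tau,\kappa}$. If $|z_j|>1$ and $z\notin U$, then either $|z_j|>1+\kappa\tau/8$ or $|z_l|>1-4\kappa$ for some $l\ne j$. Moreover,

$$\|\nabla\log p_0\|^2\le8\lambda^2\|z\|^2+2\delta^{-2}\sum_j\mathbf 1_{\{|z_j|>1\}}.$$

These facts and (9) imply

$$\int_{U^c}\frac{\|\nabla p\|^2}p\le\frac{C\kappa+o(1)}\delta .$$

Let $A,B,V$ now belong to $\nabla\rho$, and put $m^2=\operatorname{tr}B=\|\nabla\rho\|^2_{L^2(p)}$. On $[-1,1]^n\cup\mathcal E$, the density $p$ is bounded below by a positive constant independent of $\tau$. Also, $\int\|\nabla p\|\le C$. Applying (5) on $U$ and the Cauchy–Schwarz inequality on $U^c$ gives

$$\|A\|\le C(n,\lambda,\kappa)\frac{\log(1/\tau)}\tau\,m+m\sqrt{\frac{C\kappa+o(1)}\delta}.$$

The first term is $o(\delta^{-1/2})\,m$. Since $m^2=\operatorname{tr}(AVA^\top)\le\|A\|^2\operatorname{tr}V$, we get

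$$\operatorname{tr}V\ge\frac{\delta}{C\kappa+o(1)}$$

uniformly in $\rho$. By (11), $\operatorname{tr}\mathcal I(p)^{-1}\le C\delta$. Hence $\operatorname{eff}(\nabla\rho,p)\le C\kappa+o(1)$.

*Choice of parameters.* Choose $\lambda$ so large that $v<\eta/2$ and that conditioning the standard normal law on $[-\sqrt{2\lambda},\sqrt{2\lambda}]^n$ changes it by less than $\eta/2$ in $L^1$. Next choose $\kappa$ small, and then $\tau$ small. The inequalities in (ii) then hold strictly, and (iii) holds.

By dominated convergence, (ii) survives mollification of $\psi$ with a sufficiently concentrated even kernel. The mollified score is robust, because its matrix $A$ is nonsingular. Finally, dilate by $\sqrt{2\lambda}$. This gives (i) and multiplies all matrices $V$ and $\mathcal I^{-1}$ by the same number. □

The score above depends on the noise law. The next result removes this dependence by a sample-splitting selection of the kind used in adaptive estimation [1]. It is an existence result, and we make no claim about its computational cost. Let $v^*(p)$ be the infimum of $\operatorname{tr}V(\psi,p)$ over all admissible scores, including all admissible convex gradients.

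**Theorem 4.2.** *There is a rule, not depending on $p$, that selects a smooth robust score $\hat\psi$ from the data and has the following property. For every even regular $p$, the solution $\hat x$ of (3) satisfies*

$$\operatorname{tr}V(\hat\psi,p)\xrightarrow{\ \mathbb P\ }v^*(p),\qquad\sqrt N\,V(\hat\psi,p)^{-1/2}(\hat x-x^*)\Rightarrow\mathcal N(0,I).$$

*The resulting estimator has breakdown point $1/2$.*

**Proof.** Let $\mathcal M_L$ be the set of smooth robust scores that are bounded by $L$ together with their first two derivatives. For each integer $L$, choose a countable subset that is dense in $\mathcal M_L$ for locally uniform convergence. List the union as $\psi_1,\psi_2,\dots$

This list attains the infimum $v^*(p)$ for every $p$. To see this, let $\psi$ be admissible. Apply Lemma 2.1 to the inverse graph and use Zorn's lemma. The restriction of $\psi$ to $\{\|\psi\|\le L\}$ then extends to a score bounded by $L$, and these extensions converge to $\psi$ in $L^2(p)$. Taking odd parts and mollifying shows that the odd part of $\psi$ lies in the $L^2(p)$-closure of the list. This odd part has the same $A$ as $\psi$ and no larger $B$. Finally, $V$ is $L^2(p)$-continuous at admissible scores.

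Use the first $\lceil\sqrt N\rceil$ scenarios as a pilot sample. The marginals of $p$ are even and bounded, so the coordinatewise Hodges–Lehmann estimate $\tilde x$ has error $O_{\mathbb P}(N^{-1/4})$ [7]. Consider the indices $j\le\log N$ with $\psi_j\in\mathcal M_{\log N}$. Estimate $A_j$ and $B_j$ by averaging $D\psi_j$ and $\psi_j\psi_j^\top$ over the pilot residuals at $\tilde x$. Among the indices with $\|\hat A_j^{-1}\|\le\log N$, select one minimizing $\operatorname{tr}(\hat A_j^{-1}\hat B_j\hat A_j^{-\top})$. Use $\psi_1$ if there is none.

By Chebyshev's inequality and a union bound, all estimation errors are $O_{\mathbb P}(N^{-1/4}\log^CN)$. Each fixed admissible $\psi_j$ is eligible with probability tending to one. This proves the first limit. It also shows that the selected matrix $A$ satisfies $\|A^{-1}\|\le2\log N$ with probability tending to one.

Now use all $N$ scenarios in (3). The same bounds give

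$$\Psi(0)/N=O_{\mathbb P}(N^{-1/2}\log^CN),\qquad\sup_{\|x\|\le N^{-1/3}}\|D\Psi(x)/N-A\|=O_{\mathbb P}(N^{-1/3}\log^CN).$$

With probability tending to one, $x\mapsto x-A^{-1}\Psi(x)/N$ is a contraction of this ball into its interior. Its fixed point is an isolated solution of (3), and hence the only solution. It satisfies

$$\sqrt N\hat x=-A^{-1}\Psi(0)/\sqrt N+o_{\mathbb P}(1).$$

The pilot terms contribute $O_{\mathbb P}(N^{1/4}\log^CN)$ to $\Psi(0)$, which is negligible. Conditionally on the pilot, the other terms are independent, centered and bounded by $\log N$. Since $V\succeq\mathcal I(p)^{-1}$, Lindeberg's theorem gives the second limit.

For fixed $N$ only finitely many scores can be selected, so Lemma 2.2(ii) gives the breakdown point. □

## 5. Convergence rates

In Theorem 4.1 the ratio of efficiencies is large but finite. Repeating the construction at all scales gives a single noise law at which the two models converge at different rates.

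**Theorem 5.1.** *Let $n\ge2$. Every even density on $\mathbb R^n$ can be approximated arbitrarily well in $L^1$ by an even, continuous, compactly supported density $p$ for which the following hold, with constants $c=c(p)>0$ and $C=C(n)$.*

(i) *For every $N$ and every convex $\rho:\mathbb R^n\to\mathbb R$,*

$$\mathbb P\{\operatorname{err}_N(\rho)>cN^{-1/2}\}\ge c.$$

(ii) *There are piecewise affine robust scores $\psi_N$ such that*

$$\mathbb P\{\operatorname{err}_N(\psi_N)\le N^{-3/4}(\log N)^C\}\to1 .$$

(iii) *For every $N$ and every estimator $\hat x$,*

$$\sup_{x^*}\mathbb P\{\|\hat x-x^*\|\ge cN^{-3/4}\}\ge1/4 .$$

**Proof.** *Construction.* Approximate the given density by a density $\varphi^2$, where $\varphi$ is even, smooth and compactly supported. After a dilation, we may assume that its support lies in the ball of radius $1/2$.

For $k\ge8$ put $\tau_k=2^{-k}$ and $d_k=1/(4k^2)$. To each of the $2n$ indices $\nu=(k,j,\pm)$ of level $k$, attach the unit vector

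$$u_\nu=\pm\frac{e_j+e_{j+1}/k}{\sqrt{1+k^{-2}}}.$$

Its distance to every other $u_{\nu'}$ is at least $d_k$. Complete $u=u_\nu$ to an orthonormal basis $u,v_2,\dots,v_n$, using opposite bases for opposite signs. Define

$$T_\nu z=\frac1{s_k}\Big(u^\top(z-u),\ \big(u+\tfrac{d_k}4v_2\big)^\top(z-u),\ v_3^\top z,\dots,v_n^\top z\Big).$$

Here $s_k=c_nd_k^3$, with $c_n>0$ so small that the cell $\mathcal C_\nu=T_\nu^{-1}[-2,1]^n$ lies within distance $d_k^2/8$ of $u_\nu$. The cells are pairwise disjoint and disjoint from $\operatorname{supp}\varphi$. The linear part $L_\nu$ of $T_\nu$ satisfies

$$\|L_\nu^{-1}\|\le1,\qquad\|L_\nu\|\le Ck^6,\qquad1\le|\det L_\nu|\le Ck^{6n}.\tag{12}$$

The first two coordinates of $T_\nu z$ are nonpositive on $\operatorname{supp}\varphi$. They are also nonpositive on every other cell $\mathcal C_{\nu'}$. Indeed, let $d=\|u_\nu-u_{\nu'}\|\ge\max\{d_k,d_{k'}\}$. For $z\in\mathcal C_{\nu'}$, both coordinates multiplied by $s_k$ are at most

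$$-\frac{d^2}2+\frac{d_kd}4+\frac{d^2}4\le0.$$

By Lemma 3.1,

$$h_{\tau_k}(T_\nu z)=0\qquad\text{for }z\in\operatorname{supp}\varphi\cup\bigcup_{\nu'\ne\nu}\mathcal C_{\nu'}.\tag{13}$$

Fix a nonzero smooth function $\chi$ supported in $[-1,0]\times[-\frac23,-\frac13]^{n-1}$, and put $\chi_\tau(a,b,w)=\chi(a/\tau^3,b,w)$. For small $\varepsilon>0$, define

$$p_*=\alpha_0\varphi^2+\varepsilon\sum_\nu k^{-16}(\zeta_{\tau_k}\circ T_\nu)^2,\qquad q_\nu=\varepsilon k^{-3n-23}\,\tau_k\,(\chi_{\tau_k}\circ T_\nu)^2 .$$

Let $p=p_*+\sum_\nu q_\nu$, with $\alpha_0$ chosen so that $\int p=1$. The series converge uniformly. Thus $p$ is even, continuous and compactly supported, and $\|p-\varphi^2\|_1=O(\varepsilon)$. From now on $p$ is fixed, and multiplicative constants may depend on it.

By (12) and Lemma 3.2(i),

$$\|\nabla\sqrt{p_*}\|_2^2\le C+C\sum_kk^{-16}k^{12}k<\infty.$$

Changing variables in $q_\nu$ gives

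$$ck^{-9n-23}\tau_k^4\le\int q_\nu\le C\tau_k^4,\qquad\|\nabla q_\nu\|_1\le Ck^{-3n-17}\tau_k,\qquad\|\nabla\sqrt{q_\nu}\|_2^2\le C\tau_k^{-2}.\tag{14}$$

*Proof of (i).* Apply Lemma 3.2(ii), with $\kappa=1/8$, to $\rho\circ T_\nu^{-1}$. We have $p\ge\varepsilon k^{-16}$ on $T_\nu^{-1}D_{\tau_k}$. In view of (12), the set $T_\nu^{-1}W_{\tau_k,1/8}$ is therefore $K_\nu$-shielded by $p$, where

$$K_\nu=C\,k^6\cdot k^{3n}\cdot k^8\cdot\frac k{\tau_k}=\frac{Ck^{3n+15}}{\tau_k}.$$

The $\tau_k/256$-neighborhood of $\operatorname{supp}\chi_{\tau_k}$ lies in $W_{\tau_k,1/8}$. After enlarging $C$, the shielded set thus contains the $1/K_\nu$-neighborhood of $\operatorname{supp}q_\nu$. By (14),

$$\sum_\nu K_\nu\|\nabla q_\nu\|_1\le C\sum_kk^{-2}<\infty.$$

Theorem 3.1 now gives (i).

*Proof of (ii).* For large $N$, let $k$ be the largest integer such that

$$\mu:=N\tau_k^4\ge(\log N)^{40n+100}.$$

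Then $k\to\infty$, $k\le\log N$ and $\mu\le16(\log N)^{40n+100}$. Write $\tau=\tau_k$ and define

$$\psi_N(z)=\sum_{\nu\text{ of level }k}L_\nu^\top h_\tau(T_\nu z).$$

This score is odd, bounded and piecewise affine.

By (13), $\psi_N(\xi)$ vanishes almost surely unless $T_\nu\xi\in E_\tau\times[-2,1]^{n-2}$ for some $\nu$ of level $k$. That event has probability $O(\tau^2)$, and on it $\|\psi_N(\xi)\|\le Ck^6\tau$. Since $\psi_N(\xi)$ is centered,

$$\mathbb E\|\Psi(0)\|^2\le Ck^{12}\mu=o(\mu^{3/2}).$$

Let $N_\nu$ be the number of sample points in $\operatorname{supp}q_\nu$. It is binomial, and (14) gives $\mathbb EN_\nu/\mu^{3/4}\to\infty$. By Chebyshev's inequality, with probability tending to one,

$$\|\Psi(0)\|\le\mu^{3/4}\quad\text{and}\quad N_\nu>8\sqrt n\,\mu^{3/4}\ \text{ for all }\nu\text{ of level }k.\tag{15}$$

Assume (15), and let $\|x\|=r:=4\sqrt n\,\tau^3$. By considering the largest coordinate of $x$, we find $\nu$ of level $k$ with $u_\nu^\top x\ge r/(2\sqrt n)$. Let $a',b'$ be the first two coordinates of $L_\nu x$. Then $a'\ge2\tau^3$. For large $N$, (12) also gives $a'\le\tau$ and $|b'|\le1/6$.

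Let $\xi_i\in\operatorname{supp}q_\nu$ and $T_\nu\xi_i=(a,b,w)$. Then $-\tau^3\le a\le0$ and $-2/3\le b\le-1/3$. By (4),

$$h_\tau(T_\nu\xi_i)=0,\qquad h_\tau(T_\nu(\xi_i+x))=(-b-b',\,a+a',\,0).$$

The contribution of this point and this summand to $x^\top(\Psi(x)-\Psi(0))$ is

$$-a'b+ab'\ge\frac{a'}3-\frac{\tau^3}6\ge\frac{\tau^3}2.\tag{16}$$

All other contributions are nonnegative by monotonicity. Therefore

$$x^\top\Psi(x)\ge\tfrac12N_\nu\tau^3-4\sqrt n\,\tau^3\mu^{3/4}>0 .$$

Lemma 2.2(i) gives

$$\operatorname{err}_N(\psi_N)\le r\le32\sqrt n\,N^{-3/4}(\log N)^{30n+75}.$$

Inequality (16) also shows that no nonzero vector is orthogonal to the range of $\psi_N$. Hence $\psi_N$ is robust.

*Proof of (iii).* For $\|t\|\le1$, (14) and the properties of the Hellinger distance give

$$\mathsf H^2(p,p(\cdot+t))\le C\|t\|^2+C\sum_k\min\{\tau_k^4,\tau_k^{-2}\|t\|^2\}\le C\|t\|^{4/3}.$$

The last step splits the sum at $\tau_k^3=\|t\|$. Take $\|t\|=2cN^{-3/4}$ with $c$ small. The laws of the sample for $x^*=0$ and $x^*=t$ are then within $1/2$ in total variation. Hence every estimator has error at least $\|t\|/2$, with probability at least $1/4$, at one of these two points. □

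**Remark 5.1.** Least squares has error of order $N^{-1/2}$ at these densities, so the exponent in (i) is exact. Since (i) is uniform in $\rho$, it also holds when the loss is learned from an independent sample of any size. In particular, no such choice of the weight or of the parameters $\alpha,G$ improves the rate of the unconstrained WERM problem.

## 6. Conclusions

For the unconstrained problem with additive symmetric noise in dimension at least two, requiring the score to be a convex gradient can cost almost all efficiency, or a factor $N^{1/4}$ in the error up to logarithms. At the laws constructed here, a monotone variational inequality avoids these losses and keeps breakdown point $1/2$. The laws are specially designed, and the results do not imply a large gap for common noise models. We do not know whether the exponent $1/4$ is the largest possible.
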